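# ORBIT: Optimal Sample Complexity and the Limits of Linear Speedup in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bilevel optimization over a network of $m$ agents, each of which owns a strongly convex lower-level problem. The DIAMOND algorithm of Qiu et al. reaches an $\epsilon$-stationary point with $\tilde O(\epsilon^{-3/2})$ samples per agent and as many communication rounds. To our knowledge, no later method makes this sample bound decrease with $m$. We give three results. i) Under the assumptions of DIAMOND, no such decrease is possible: every randomized synchronous algorithm needs $\Omega(\epsilon^{-3/2})$ samples per agent, for every $m$, even with unlimited communication. ii) With one more Lipschitz derivative in the lower-level variable, a single-loop method called ORBIT (orthogonalized bilevel tracking) achieves linear speedup using the same oracle. The optimal sample complexities in the two settings are $\Theta(\epsilon^{-3/2}+m/\epsilon)$ and $\Theta(\epsilon^{-3/2}/m+m/\epsilon)$, with no logarithmic gap and no dependence on the graph. iii) ORBIT attains both with $O((\epsilon^{-1}+\log m)/\sqrt{1-\lambda})$ communication rounds, where $1-\lambda$ is the spectral gap.

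## I. Introduction

In many multi-agent learning tasks, the agents train one shared parameter while each adapts a private parameter to its own data. Over a connected graph with $m$ nodes, this leads to the problem

$$
\min_{x\in\mathbb R^{d_{\rm up}}}\ l(x)=\frac1m\sum_{i=1}^m l_i(x),\qquad l_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_{y\in\mathbb R^{d_{\rm low}}}g_i(x,y). \tag{1}
$$

Here $f_i=\mathbb E_\xi f_i(\cdot\,;\xi)$ and $g_i=\mathbb E_\zeta g_i(\cdot\,;\zeta)$ can be sampled only by agent $i$. Meta-learning and personalized learning are typical examples.

The main theorem of Qiu et al. [1] gives the rate $\tilde O(T^{-2/3})$ for Problem (1), and hence $\tilde O(\epsilon^{-3/2})$ samples per agent and communication rounds. It leaves two questions.

- *Do more agents mean fewer samples per agent?* They do in single-level problems, and in bilevel problems with one shared lower level, where $\epsilon^{-3/2}/m$ samples suffice. In Problem (1), however, each agent must learn $y_i^*$ alone. Li, Huang and Huang [2] point out that their method loses its speedup for this reason. In the bound of Niu et al. [3], the lower-level noise is likewise not divided by $m$.
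- *Can sampling and communication be efficient together?* With a central server, $O(\epsilon^{-1})$ rounds suffice [2]. On a graph, one would like the accelerated order $\epsilon^{-1}/\sqrt{1-\lambda}$ together with a sample bound that does not depend on $\lambda$.

We answer both questions.

- We propose ORBIT. Under the assumptions of [1], it removes the logarithms from the sample bound and saves a factor $\epsilon^{-1/2}$ in communication (Theorem 1).
- With one more derivative in $y$, ORBIT divides the leading sample term by $m$ (Theorem 1). It applies variance reduction to a corrected hypergradient that is insensitive, to first order, to lower-level errors. To our knowledge, this is the first $O(\epsilon^{-3/2}/m)$ rate for Problem (1).
- We prove matching sample lower bounds for all randomized algorithms (Theorem 2). In particular, a speedup cannot be obtained without strengthening the assumptions of [1].

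The table shows leading terms as $\epsilon\to0$. Network factors are suppressed for earlier work.

| Method | Network | Samples per agent | Rounds |
|---|---|---|---|
| DIAMOND [1] | graph | $\tilde O(\epsilon^{-3/2})$ | $\tilde O(\epsilon^{-3/2})$ |
| FedBiOAcc-Local [2] | server | $\tilde O(\epsilon^{-3/2})$ | $O(\epsilon^{-1})$ |
| LoPA [3] | graph | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| This paper, Assumptions 1–3 | graph | $\Theta(\epsilon^{-3/2})$ | $O(\epsilon^{-1}/\sqrt{1-\lambda})$ |
| This paper, Assumptions 1–4 | graph | $\Theta(\epsilon^{-3/2}/m)$ | $O(\epsilon^{-1}/\sqrt{1-\lambda})$ |

Section II discusses earlier work, and Section III fixes the model. Section IV describes the algorithm. Section V states and proves the results, and Section VI concludes.

## II. Related Work

Throughout, $\epsilon$ bounds the *squared* gradient norm.

**1) Single-Agent Bilevel Optimization.** Ghadimi and Wang [4] analyzed stochastic hypergradients built from Neumann series. The STORM estimator [5] improved the complexity to $\tilde O(\epsilon^{-3/2})$ [6]. We follow [7] in tracking the solution of the hypergradient's linear system, and [8] in replacing derivative products by finite differences. The latter work also removed the logarithm for one agent.

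Reducing hypergradient error by a Newton step is a known idea [9], [10]. It is related to Neyman orthogonalization in statistics [11], which was recently applied to nonparametric bilevel problems [12]. Our contribution here is an estimator of the correction that is cheap and mean-square Lipschitz, so that its variance-reduction error averages across agents.

The recent lower bounds [13], [14] concern one agent with a noisy first-order oracle, and [14] also hides successive descent directions. Our lower bounds concern many agents, smooth sample functions, and an oracle that may return all derivatives.

**2) Single-Level Optimization and Networks.** The order $\epsilon^{-3/2}$ is optimal for one agent [15], and its linear speedup over networks is known [16]. Sun and Hong [17] showed that a broad class of first-order methods needs order $\epsilon^{-1}/\sqrt{1-\lambda}$ rounds on worst-case graphs.

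We borrow gradient tracking [18], Chebyshev gossip [19], normalized variance-reduced steps [20], and validation of independent runs [21]. Our hard instances use the hidden chains and soft projection of [22], and an adaptation of the smoothed progress indicator of [15].

**3) Bilevel Optimization over Networks.** When all agents share one lower-level solution, linear speedup is known [2], [23], [24]. These results do not transfer to (1) by stacking the $y_i$, because the strong convexity modulus of the averaged lower-level objective then falls by a factor $m$.

For Problem (1), the closest results are [1]–[3]. INTERACT [25] treats finite datasets, and [26] treats a centralized multi-block version. Extrapolation [27] and multilevel sampling [28] have been used to reduce bias when there are many inner problems. Our geometrically decreasing batch sizes are in the multilevel spirit.

## III. System Model and Problem Formulation

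Each agent keeps a copy $x_i$ of the shared variable. The mixing matrix $M$ is symmetric and doubly stochastic, with $M_{ij}=0$ for distinct non-adjacent agents. We assume $\lambda=\|M-\frac1m\mathbf 1\mathbf 1^\top\|<1$.

For $\mathbf a=(a_1,\dots,a_m)$, write
$$\bar a=\frac1m\sum_i a_i,\qquad \mathbf a^\perp=(a_i-\bar a)_i,\qquad \|\mathbf a\|_m^2=\frac1m\sum_i\|a_i\|^2 .$$
Let $\operatorname{dir}(a)=a/\|a\|$, with $\operatorname{dir}(0)=0$. We use the accuracy criterion of [1].

**Definition 1 ($\epsilon$-Stationary Point).** A random output $(x_i,y_i)_{i\le m}$ is $\epsilon$-stationary if
$$
\mathbb E\Big[\|\nabla l(\bar x)\|^2+\sum_{i=1}^m\|y_i-y_i^*(x_i)\|^2+\|\mathbf x^\perp\|_m^2\Big]\le\epsilon .
$$

**Definition 2 (Sample Complexity).** In one oracle call, agent $i$ chooses $(x,y)$, a vector $v$, and a fresh or previously drawn sample $\omega=(\xi,\zeta)$. It receives $\nabla f_i$, $\nabla_yg_i$, $\nabla^2_{xy}g_i\,v$ and $\nabla^2_{yy}g_i\,v$ for that sample. Fresh samples are independent across draws and agents. Computation proceeds in synchronous slots, with at most one call per agent in each slot. The sample complexity is the number of slots.

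For methods in which all agents work at the same rate, as in [1]–[3], this is the usual number of calls per agent.

**Definition 3 (Communication Complexity).** This is the number of rounds of vector exchanges between neighbors.

## IV. The ORBIT Algorithm

Let $L$ and $\mu$ be the smoothness and strong convexity constants of Section V. Put $\kappa=L/\mu$ and $q=1-\frac1{2\kappa}$. Each agent stores $z=(y,v)$ in the convex set $Z=\{(y,v):\|v\|\le\frac1{4\kappa}\}$. For $w=(x,z)$, define
$$
G_i(w;\omega)=\frac1L\Big(\nabla_yg_i,\ \ \nabla^2_{yy}g_i\,v-\frac{\nabla_yf_i}{4\kappa^2}\Big),\qquad
H_i(w;\omega)=\nabla_xf_i-4\kappa^2\,\nabla^2_{xy}g_i\,v ,
$$
where the derivatives are those of the sample functions at $(x,y)$. Omitting $\omega$ denotes the expectation.

The zero of $G_i(x,\cdot)$ is
$$z_i^*(x)=\Big(y_i^*(x),\ \tfrac1{4\kappa^2}[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i\Big),$$
with the derivatives taken at $(x,y_i^*(x))$. Implicit differentiation [4] gives $\nabla l_i(x)=H_i(x,z_i^*(x))$. The algorithm has four parts.

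**1) Corrected Hypergradient Estimation.** Let $J_i=I-\partial_zG_i$. For an integer $K\ge0$, set
$$
\Psi_i(w)=H_i(w)-\sum_{k=1}^K\partial_zH_i(w)\,J_i(w)^{k-1}G_i(w). \tag{2}
$$
The sum approximates the effect on $H_i$ of a Newton step toward $z_i^*(x)$. For $K=0$ there is no correction, and no derivative $\partial_z$ is needed.

Fix a batch size $B$ and let $B_k=\lceil q^kB\rceil$. Draw independent samples $\omega_{j,k}$ for $0\le k\le K$ and $j\le B_k$. Starting from $h_{j,1}=G_i(w;\omega_{j,0})$, compute
$$h_{j,k+1}=h_{j,k}-\partial_zG_i(w;\omega_{j,k})\,h_{j,k}.$$
The estimators are
$$
\hat G_i(w)=\frac1B\sum_{j\le B}G_i(w;\omega_{j,0}),\qquad
\hat\Psi_i(w)=\frac1B\sum_{j\le B}H_i(w;\omega_{j,0})-\sum_{k=1}^K\frac1{B_k}\sum_{j\le B_k}\partial_zH_i(w;\omega_{j,k})\,h_{j,k}. \tag{3}
$$
To stay within Definition 2, each product $\partial_zF(w;\omega)h$ with $F\in\{G_i,H_i\}$ is implemented as
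$$
\frac{F(x,z+\tau h;\omega)-F(x,z;\omega)}{\tau},\qquad \tau=\frac{\alpha^2}{K(1+\|h\|^2)}, \tag{4}
$$
where $\alpha\le 1$ is the step size. Evaluating (3) costs $O(\kappa B+K)$ calls.

**2) Momentum and Gradient Tracking.** If $\lambda\le\frac12$, let $W=M$ and $R=1$. Otherwise let $R=\lceil(1-\lambda)^{-1/2}\rceil$ and $W=\mathcal T_R(M/\lambda)/\mathcal T_R(1/\lambda)$, where $\mathcal T_R$ is the Chebyshev polynomial. Multiplying by $W$ takes $R$ rounds. Since $\mathcal T_R(1+s)\ge1+R^2s$ for $s\ge0$,
$$
W=W^\top,\qquad W\mathbf 1=\mathbf 1,\qquad \|W-\tfrac1m\mathbf 1\mathbf 1^\top\|\le\tfrac12. \tag{5}
$$
At iteration $t\ge1$, each agent draws a fresh batch and uses it at both $w_{i,t}$ and $w_{i,t-1}$:
$$
\begin{aligned}
r_{i,t}&=\hat G_i(w_{i,t})+(1-\alpha)\big(r_{i,t-1}-\hat G_i(w_{i,t-1})\big),\\
p_{i,t}&=\hat\Psi_i(w_{i,t})+(1-\alpha)\big(p_{i,t-1}-\hat\Psi_i(w_{i,t-1})\big),\\
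u_{i,t}&=\textstyle\sum_jW_{ij}u_{j,t-1}+p_{i,t}-p_{i,t-1}.
\end{aligned} \tag{6}
$$
The initial values are $w_{i,0}=0$, $r_{i,0}=\hat G_i(0)$ and $u_{i,0}=p_{i,0}=\hat\Psi_i(0)$.

**3) Normalized Consensus Update.** With $\Pi_Z$ the projection onto $Z$,
$$
x_{i,t+1}=\textstyle\sum_jW_{ij}x_{j,t}-\alpha\operatorname{dir}(u_{i,t}),\qquad z_{i,t+1}=\Pi_Z\big(z_{i,t}-\beta\operatorname{dir}(r_{i,t})\big). \tag{7}
$$

**4) Output Selection.** The loop is run twice and the better candidate is kept.

> **Algorithm 1 (ORBIT).** Perform steps 1–4 independently for $a=1,2$.
>
> 1. Run (6)–(7) for $T$ iterations.
> 2. Draw a common index $t$ uniformly from $\{0,\dots,T-1\}$ and set $x^{(a)}=\bar x_t$.
> 3. Starting from $z_{i,t}$, each agent performs $z\leftarrow\Pi_Z\big(z-\frac{2\kappa}{s+2\kappa}G_i(x^{(a)},z;\omega)\big)$ for $s=0,\dots,S-1$, with fresh samples. Call the result $z_i^{(a)}$.
> 4. Each agent draws $T$ fresh values of $H_i(x^{(a)},z_i^{(a)};\omega)$. Let $\hat h^{(a)}$ be the average of all $mT$ values.
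>
> Choose $a$ minimizing $\|\hat h^{(a)}\|$. Agent $i$ outputs $(x^{(a)},y_i^{(a)})$.

Steps 2 and 4 use a constant number of passes over a breadth-first spanning tree. By (5), all entries of $W^k$ are positive once $2^k>m$. So the graph has diameter $O(R\log 2m)$, and these passes take $O(R\log2m)$ rounds.

## V. Theoretical Performance Analysis

The analysis has to handle three difficulties.

**a) Large lower-level errors.** With an $m$ times smaller batch, we can track $z_i^*$ only to accuracy $\sqrt{m\epsilon}$, while the hypergradient is needed to accuracy $\sqrt\epsilon$. The agents' errors are coupled through $x$, so we cannot assume that they cancel. The correction (2) suppresses their first-order effect.

**b) Limited moments.** The remaining bias is quadratic in the tracking error, but the noise has only two moments. We therefore bound the mean gradient norm first, and recover its square from the two runs.

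**c) Bounded curvature.** A hard instance must conceal a large decrease of $l$ behind a lower-level displacement of size $\sqrt\epsilon$, while keeping the Hessian of $f_i$ bounded.

### A. Main Convergence Results

The assumptions hold for every agent. Matrices and tensors carry operator norms.

**Assumption 1 (Upper-Level Objective).** For every $\xi$, the gradient $\nabla f_i(\cdot,\cdot\,;\xi)$ is $L$-Lipschitz and $\|\nabla_yf_i(\cdot,\cdot\,;\xi)\|\le L$.

**Assumption 2 (Lower-Level Objective).** For every $\zeta$, the function $g_i(\cdot,\cdot\,;\zeta)$ is $C^2$, with $\mu I\preceq\nabla^2_{yy}g_i\preceq LI$ and $\|\nabla^2_{xy}g_i\|\le L$. Both Hessian blocks are $L$-Lipschitz.

**Assumption 3 (Noise and Initialization).** The sample gradients $\nabla f_i$ and $\nabla_yg_i$ are unbiased with variance at most $L^2$. The quantities $l(0)-\inf l$, $\|y_i^*(0)\|$ and $\|\nabla l_i(0)\|$ are at most $L$.

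This is the setting of [1] with the constants merged. There, the upper-level variance bound is placed on a Neumann estimator. That implies our version, because the estimator's conditional mean given $\xi$ is $\nabla_xf_i(\cdot\,;\xi)$ plus a bounded term. The initial quantities enter the bound of [1] through its initial potential.

The next assumption is used only for the speedup.

**Assumption 4 (One More Derivative in $y$).** For every sample, $\nabla f_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are differentiable in $y$, and these derivatives are $L$-Lipschitz in $(x,y)$.

It holds, for example, for logistic losses with bounded features and the lower-level regularizer $\frac\mu2\|y-x\|^2$.

Below, $C$, $O(\cdot)$ and $\lesssim$ hide constants depending only on $L$ and $\mu$.

**Lemma 1.** Under Assumptions 1–3, the following hold on $\mathbb R^{d_{\rm up}}\times Z$.

1. $G_i(\cdot\,;\omega)$ and $H_i(\cdot\,;\omega)$ are $C$-Lipschitz and have variance at most $C$.
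2. The map $z\mapsto z-G_i(x,z;\omega)$ is $q$-Lipschitz, and so is its mean.
3. $z_i^*$ takes values in $Z$ and is $4\kappa$-Lipschitz. The gradient $\nabla l_i$ is $C$-Lipschitz.

Under Assumption 4, moreover, $\partial_zG_i(\cdot\,;\omega)$ and $\partial_zH_i(\cdot\,;\omega)$ are $C$-Lipschitz on $\{\|v\|\le2\}$.

*Proof.* Part 1 and the last claim follow from the definitions, since $v$ is bounded and its coefficients are bounded and Lipschitz.

For part 2, compare $z$ and $z'$. The change in $y-\nabla_yg_i/L$, together with $(I-\nabla^2_{yy}g_i/L)(v-v')$, has norm at most $(1-1/\kappa)\|z-z'\|$. The remaining terms have norm at most $(\frac1{4\kappa}+\frac1{4\kappa^2})\|y-y'\|\le\frac1{2\kappa}\|z-z'\|$.

For part 3, the $v$-component of $z_i^*$ has norm at most $\frac{L}{4\kappa^2\mu}=\frac1{4\kappa}$. Since $G_i$ is $2$-Lipschitz in $x$, part 2 gives
$$\|z_i^*(x)-z_i^*(x')\|\le q\|z_i^*(x)-z_i^*(x')\|+2\|x-x'\|.$$
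The claim for $\nabla l_i=H_i(\cdot,z_i^*(\cdot))$ follows. ∎

We will repeatedly use the following consequence of part 2:
$$
\|G_i(x,z)-(z-z_i^*(x))\|\le q\,\|z-z_i^*(x)\|. \tag{8}
$$

**Theorem 1 (Complexity of ORBIT).** Let Assumptions 1–3 hold and let $0<\epsilon\le1$. Set $n=m$ if Assumption 4 holds and $m\le\epsilon^{-1/2}$, and set $n=1$ otherwise. For a sufficiently small $c_0=c_0(L,\mu)\le1$, choose
$$
\alpha=c_0\sqrt\epsilon,\quad\beta=64\kappa^2\alpha,\quad T=\lceil\alpha^{-2}\rceil,\quad B=\Big\lceil\frac1{n\alpha}\Big\rceil,\quad K=\lceil\kappa\ln n\rceil,\quad S=mT .
$$
Then ORBIT returns an $\epsilon$-stationary point. Its sample and communication complexities are, respectively,
$$
O\Big(\frac1{n\,\epsilon^{3/2}}+\frac m\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac{\epsilon^{-1}+\log m}{\sqrt{1-\lambda}}\Big).
$$
If the lower-level errors in Definition 1 are averaged instead of summed, then $S=T$ suffices, and the term $m/\epsilon$ becomes $\log(2n)/\epsilon$.

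**Theorem 2 (Lower Bounds).** There are absolute constants $c,\epsilon_0,L_0>0$ such that the following holds for $\mu\le1$, $L\ge L_0$, $\epsilon\le\epsilon_0$ and $m\ge1$. Consider any randomized algorithm that uses $N$ slots in every dimension. It may communicate without limit, and each call may return the values and all derivatives of the sample functions at the query point.

1. If it achieves $\mathbb E\|\nabla l(\bar x)\|^2\le\epsilon$ on all instances satisfying Assumptions 1–3, then $N\ge c\,\epsilon^{-3/2}$.
2. If it does so on all instances satisfying Assumptions 1–4, and $m\le\epsilon^{-1/2}$, then $N\ge c\,\epsilon^{-3/2}/m$.
3. If it returns an $\epsilon$-stationary point on all instances satisfying Assumptions 1–4, then $N\ge c\,m/\epsilon$.

When $m>\epsilon^{-1/2}$, the term $m/\epsilon$ dominates $\epsilon^{-3/2}$. The two theorems therefore match for every $m$.

**Corollary 1 (Optimal Sample Complexity).** For $L,\mu,\epsilon$ as in Theorem 2 and on every connected graph, the optimal sample complexity of finding an $\epsilon$-stationary point is
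$$
\Theta\Big(\frac1{\epsilon^{3/2}}+\frac m\epsilon\Big)\ \text{ under Assumptions 1–3},\qquad
\Theta\Big(\frac1{m\,\epsilon^{3/2}}+\frac m\epsilon\Big)\ \text{ under Assumptions 1–4}.
$$

The term $m/\epsilon$ comes only from summing the lower-level errors in Definition 1. It is not visible in [1], where the dependence on $m$ is absorbed into constants.

### B. Proof of Theorem 1

Write $\mathsf A[X_t]=\frac1T\sum_{t=0}^{T-1}\mathbb EX_t$. The parameters satisfy
$$
1/T\le\alpha^2,\qquad \alpha/B\le n\alpha^2\le\alpha,\qquad q^K\le n^{-1/2}. \tag{9}
$$
Steps 1–6 treat the products in (3) as exact. Step 7 accounts for (4).

*Step 1) Bias and variance of the corrected estimator.*

**Lemma 2.** For $z\in Z$ and $d=\|z-z_i^*(x)\|$, we have $\|\Psi_i(x,z)-\nabla l_i(x)\|\lesssim q^Kd+d^2$.

*Proof.* For $K=0$, use the Lipschitz continuity of $H_i$. For $K\ge1$, Assumption 4 holds. Put $h=z-z_i^*(x)$. Taylor expansion at $w$ gives
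$$H_i(w)-\nabla l_i(x)=\partial_zH_i(w)h+O(d^2),\qquad G_i(w)=(I-J_i(w))h+O(d^2).$$
Substitute into (2). The sum telescopes and $\|J_i\|\le q$, so
$$\Psi_i(w)-\nabla l_i(x)=\partial_zH_i(w)J_i(w)^Kh+O(d^2).\qquad∎$$

Let $\Lambda_i(w)=1$ if $K=0$, and $\Lambda_i(w)=1+\|z-z_i^*(x)\|$ otherwise. For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 3.** The estimator $\hat\Psi_i(w)$ has mean $\Psi_i(w)$. If $X=\hat\Psi_i(w')-\hat\Psi_i(w)$ is computed from one batch, then
$$
\operatorname{Var}\hat\Psi_i(w)\lesssim\frac{\Lambda_i(w)^2}B,\qquad
\operatorname{Var}X\lesssim\frac{\Lambda_i(w)^2\|w'-w\|^2}B,\qquad
\mathbb E\|X\|^2\lesssim\Lambda_i(w)^2\|w'-w\|^2 .
$$
The same statements hold for $\hat G_i$ and $G_i$, with $\Lambda_i$ replaced by $1$.

*Proof.* Lemma 1 covers $\hat G_i$ and the first average in $\hat\Psi_i$.

A summand at level $k\ge1$ has the form $A_k(w)G_i(w;\omega_{j,0})$. Here $A_k$ is the product of one sample of $\partial_zH_i$ and $k-1$ samples of $J_i$. The factors are independent, which gives the mean. Lemma 1 and $q\ge\frac12$ give
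$$\|A_k(w)\|\lesssim q^k,\qquad \|A_k(w')-A_k(w)\|\lesssim kq^k\|w'-w\|.$$
By (8), $G_i(w;\omega)$ has $L^2$ norm $O(\Lambda_i(w))$. So the summand has $L^2$ norm $O(q^k\Lambda_i(w))$, and its increment has $L^2$ norm $O(kq^k\Lambda_i(w)\|w'-w\|)$.

Averaging $B_k\ge q^kB$ independent copies divides standard deviations by at least $q^{k/2}\sqrt B$. Sum over the levels by Minkowski's inequality, using $\sum_kkq^{k/2}\lesssim1$. ∎

*Step 2) Step lengths and momentum errors.* By (5) and (7), $\|\mathbf x_{t+1}^\perp\|_m\le\frac12\|\mathbf x_t^\perp\|_m+\alpha$. Hence, on every sample path,
$$
\|\mathbf x_t^\perp\|_m\le2\alpha,\qquad\|\bar x_{t+1}-\bar x_t\|\le\alpha,\qquad\|\mathbf w_{t+1}-\mathbf w_t\|_m\lesssim\alpha. \tag{10}
$$
Define $e^G_{i,t}=r_{i,t}-G_i(w_{i,t})$, $e_{i,t}=p_{i,t}-\Psi_i(w_{i,t})$, and
$$V_t=\frac1m\sum_i\Lambda_i(w_{i,t})^2\big(\|w_{i,t+1}-w_{i,t}\|^2+\alpha^2\big).$$

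**Lemma 4.** We have $\mathsf A\|\mathbf e_t^G\|_m^2\lesssim n\alpha^2$. If $\mathsf A[V_t]\lesssim\alpha^2$, then also
$$\mathsf A\|\bar e_t\|^2\lesssim\alpha^2,\qquad \mathsf A\|\mathbf p_{t+1}-\mathbf p_t\|_m^2\lesssim\alpha^2 .$$

*Proof.* Using the batch of iteration $t+1$, put
$$X_i=\hat\Psi_i(w_{i,t+1})-\hat\Psi_i(w_{i,t}),\qquad Y_i=\hat\Psi_i(w_{i,t})-\Psi_i(w_{i,t}).$$
Let $\mathbb E_t$ condition on the earlier batches, which determine $\mathbf w_{t+1}$. From (6),
$$
e_{i,t+1}=(1-\alpha)e_{i,t}+(X_i-\mathbb E_tX_i+\alpha Y_i),\qquad p_{i,t+1}-p_{i,t}=X_i+\alpha Y_i-\alpha e_{i,t}. \tag{11}
$$
The terms $X_i-\mathbb E_tX_i+\alpha Y_i$ are conditionally centered and conditionally independent across agents. Lemma 3 therefore gives
$$
\mathbb E\|\mathbf e_{t+1}\|_m^2\le(1-\alpha)\mathbb E\|\mathbf e_t\|_m^2+\frac{C\,\mathbb EV_t}B,\qquad
\mathbb E\|\bar e_{t+1}\|^2\le(1-\alpha)\mathbb E\|\bar e_t\|^2+\frac{C\,\mathbb EV_t}{mB}.
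$$
The initial values are $O(1/B)$ and $O(1/(mB))$. Summing over $t$ and using (9),
$$\mathsf A\|\mathbf e_t\|_m^2\lesssim\frac\alpha B\le n\alpha^2,\qquad \mathsf A\|\bar e_t\|^2\lesssim\frac\alpha{mB}\le\alpha^2 .$$
The second identity in (11) and Lemma 3 now bound the increments of $\mathbf p$.

The same argument applies to $\mathbf e^G$ with $\Lambda_i=1$. In that case the hypothesis on $V_t$ follows from (10). ∎

*Step 3) Tracking the lower-level solutions.* Let
$$d_{i,t}=\|z_{i,t}-z_i^*(\bar x_t)\|,\qquad \tilde d_{i,t}=\|z_{i,t}-z_i^*(x_{i,t})\|.$$

**Lemma 5.** We have $\mathsf A[\frac1m\sum_id_{i,t}]\lesssim\sqrt n\,\alpha$ and $\mathsf A\|\mathbf d_t\|_m^2\lesssim\alpha$. The same bounds hold for $\tilde d$.

*Proof.* Put $b_{i,t}=\|r_{i,t}-G_i(\bar x_t,z_{i,t})\|$. Lemma 4 and (10) give $\mathsf A\|\mathbf b_t\|_m^2\lesssim n\alpha^2$.

Fix $i$, drop it from the notation, and let $h=z_t-z^*(\bar x_t)$. By (8), $\|r_t-h\|\le qd_t+b_t$. If $d_t>4\kappa b_t$, then $\langle r_t,h\rangle\ge d_t^2/(4\kappa)$ and $\|r_t\|\le2d_t$. Otherwise we use $\langle\operatorname{dir}(r_t),h\rangle\ge-d_t$. In both cases,
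$$\langle\operatorname{dir}(r_t),h\rangle\ge\frac{d_t}{8\kappa}-8\kappa b_t .$$
The target $z^*(\bar x_t)$ lies in $Z$ and moves by at most $4\kappa\alpha=\beta/(16\kappa)$ per iteration. Using nonexpansiveness of $\Pi_Z$ and expanding the square, we obtain
$$
\frac{d_t}{8\kappa}\le\frac{d_t^2-d_{t+1}^2}\beta+16\kappa b_t+4\beta. \tag{12}
$$
Since $d_0\lesssim1$ and $1/(\beta T)\le\alpha$, averaging (12) over $t$ and $i$ proves the first bound.

For the second, multiply (12) by $d_t$. Use $|d_{t+1}-d_t|\le2\beta$ and the identity
$$d_t(d_t^2-d_{t+1}^2)=\tfrac23(d_t^3-d_{t+1}^3)+\tfrac13(d_t-d_{t+1})^2(d_t+2d_{t+1}).$$
This yields
$$\frac{d_t^2}{8\kappa}\le\frac{2(d_t^3-d_{t+1}^3)}{3\beta}+d_t(16\kappa b_t+8\beta)+6\beta^2 .$$
Young's inequality and averaging give $\mathsf A\|\mathbf d_t\|_m^2\lesssim\alpha+n\alpha^2\lesssim\alpha$.

Finally, $\tilde d_{i,t}\le d_{i,t}+4\kappa\|x_{i,t}-\bar x_t\|$, so (10) transfers both bounds to $\tilde d$. ∎

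*Step 4) Error of the search directions.*

**Lemma 6.** $\mathsf A\big[\frac1m\sum_i\|u_{i,t}-\nabla l(\bar x_t)\|\big]\lesssim\alpha$.

*Proof.* We first check that $\mathsf A[V_t]\lesssim\alpha^2$. For $K=0$ this is (10). For $K\ge1$ we have $m\alpha\le1$, and (10) gives $\|w_{i,t+1}-w_{i,t}\|^2\lesssim m\alpha^2$ for each $i$. By Lemma 5,
$$\mathsf A[V_t]\lesssim\alpha^2+m\alpha^2\,\mathsf A\|\tilde{\mathbf d}_t\|_m^2\lesssim\alpha^2(1+m\alpha)\lesssim\alpha^2 .$$
So all conclusions of Lemma 4 hold.

The tracking update preserves $\bar u_t=\bar p_t$. By Lemma 2,
$$\|\bar u_t-\nabla l(\bar x_t)\|\lesssim\|\bar e_t\|+\frac1m\sum_i\big(q^K\tilde d_{i,t}+\tilde d_{i,t}^2\big)+\|\mathbf x_t^\perp\|_m .$$
By Lemmas 4 and 5, (9) and (10), the right side has average $O(\alpha)$.

Also, $\|\mathbf u_{t+1}^\perp\|_m\le\frac12\|\mathbf u_t^\perp\|_m+\|\mathbf p_{t+1}-\mathbf p_t\|_m$. Assumption 3 and Lemmas 2 and 3 give $\mathbb E\|\mathbf u_0\|_m\lesssim1$. Hence $\mathsf A\|\mathbf u_t^\perp\|_m\lesssim1/T+\alpha\lesssim\alpha$. Adding the two estimates proves the lemma. ∎

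*Step 5) Descent of the upper-level objective.* Any two vectors satisfy $\langle h,\operatorname{dir}(u)\rangle\ge\|h\|-2\|u-h\|$. Smoothness of $l$ and (7) thus give
$$
l(\bar x_{t+1})\le l(\bar x_t)-\alpha\|\nabla l(\bar x_t)\|+\frac{2\alpha}m\sum_i\|u_{i,t}-\nabla l(\bar x_t)\|+C\alpha^2 .
$$
Telescoping and applying Lemma 6,
$$
\mathsf A\|\nabla l(\bar x_t)\|\le\frac L{\alpha T}+C\alpha\lesssim\alpha. \tag{13}
$$

*Step 6) The output.* Let $E_s$ be the mean squared distance to $z_i^*(x^{(a)})$ after $s$ local steps in step 3 of Algorithm 1, averaged over the agents. Lemma 5 gives $E_0\lesssim1$. By (8), the noiseless version of step $s$ contracts distances by the factor $1-\frac1{s+2\kappa}$. Therefore
$$(s+2\kappa)^2E_{s+1}\le(s+2\kappa-1)^2E_s+C,$$
and $E_S\lesssim1/S$. For $S=mT$, the summed lower-level error of each candidate is $O(\alpha^2)$. For $S=T$, the same holds for the averaged error. The error of the selected candidate is at most the sum of the two candidates' errors.

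Let $X_a=\|\nabla l(x^{(a)})\|$ and $Y_a=\|\hat h^{(a)}-\nabla l(x^{(a)})\|$. Lemma 1 gives $\mathbb EY_a^2\lesssim E_S+1/T\lesssim\alpha^2$. The selected candidate has gradient norm at most $\min(X_1,X_2)+Y_1+Y_2$. By independence of the runs and (13),
$$\mathbb E\min(X_1,X_2)^2\le\mathbb E[X_1X_2]=\mathbb EX_1\,\mathbb EX_2\lesssim\alpha^2 .$$
The consensus error of the output is zero. So the criterion in Definition 1 is at most $C\alpha^2$, which is at most $\epsilon$ for small $c_0$.

The algorithm uses $O(T(B+K)+S)$ slots and $O(R(T+\log2m))$ rounds. These are the stated bounds.

*Step 7) Finite differences.* In (4) we have $\|\tau h\|\le1$. By Lemma 1, each quotient differs from the exact product by $O(\tau\|h\|^2)=O(\alpha^2/K)$. Every sample of $J_i$ has norm at most $q$, so the accumulated error in each $h_{j,k}$ is also $O(\alpha^2/K)$. Thus $\hat\Psi_i$ changes by $O(\alpha^2)$ on every sample path.

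Let $\tilde p_{i,t}$ follow (6) with exact products, along the points and samples of the implemented run. Then $\|p_{i,t}-\tilde p_{i,t}\|\lesssim\alpha^2/\alpha=\alpha$. The proofs of Lemmas 4 and 5 use the upper-level iterates only through (10) and their dependence on earlier batches. They therefore apply with $\tilde p$ in place of $p$. The additional $O(\alpha)$ is absorbed in Lemma 6, and Steps 5 and 6 are unchanged. This proves Theorem 1. ∎

### C. Proof of Theorem 2

The main instance has about $\epsilon^{-1/2}$ stages. At each stage, the descent direction is concealed by a small flat region of $f_i$. That region disappears only when $y$ is close to a private random key of agent $i$. Learning the key takes about $\epsilon^{-1}$ calls by that agent, and the other agents have no information about it.

In this subsection, $C$ denotes absolute constants.

*Step 1) Building blocks.* Fix a smooth, compactly supported $\phi:\mathbb R\to[-2,2]$ with $\phi(s)=s$ on $[-1,1]$. Fix a smooth $\gamma:\mathbb R\to[0,1]$ that equals $0$ for $|s|\le\frac18$ and $1$ for $|s|\ge\frac14$. Put $\Gamma=\gamma^2$, and let
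$$\eta=30\sqrt\epsilon,\qquad P=\lceil1/\eta\rceil,\qquad Q=\lceil1/\eta^2\rceil .$$

Let $D$ be a large multiple of $Q$, and split the coordinates of $\mathbb R^D$ into $Q$ equal blocks. Draw directions $a^j$ and keys $\theta_i^j$, for $j\le P$ and $i\le m$, independently and uniformly from $\{\pm D^{-1/2}\}^D$.

For such a vector $\theta$, let $\theta[\zeta]$ equal $Q\theta$ on block $\zeta$ and zero elsewhere. For uniform $\zeta\in\{1,\dots,Q\}$, we have $\mathbb E\theta[\zeta]=\theta$ and $\eta\|\theta[\zeta]-\theta\|\le\eta\sqrt Q\le2$.

Write $x=(x^1,\dots,x^P)$ with $x^j\in\mathbb R^D$. The map $\pi(h)=h/\sqrt{1+\|h\|^2}$ has norm at most $1$, is $1$-Lipschitz, and has second derivative bounded by $C$. Set $s_0=1$ and $\Gamma_0=1$. For $1\le j\le P$, define
$$
s_j=\langle a^j,\pi(x^j)\rangle,\qquad\Gamma_j=\Gamma(s_j),\qquad\rho_j=\Gamma_{j-1}\exp\Big(-\sum_{k\ge j}\Gamma_k\Big).
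$$

**Lemma 7.** For every $x$ and every unit vector $h$, we have $\sum_j(\rho_j+|\rho_j'|+|\rho_j''|)\le C$, where primes denote derivatives along $h$.

*Proof.* Put $h^0=0$. Since $\Gamma=\gamma^2$,
$$|\Gamma_j'|\le C\sqrt{\Gamma_j}\,\|h^j\|\le C(\Gamma_j+\|h^j\|^2),\qquad |\Gamma_j''|\le C\|h^j\|^2 .$$
So $\Sigma_j=\sum_{k\ge j}\Gamma_k$ satisfies $|\Sigma_j'|\le C(\Sigma_j+1)$ and $|\Sigma_j''|\le C$. Consequently,
$$\rho_j+|\rho_j'|+|\rho_j''|\le C(\Gamma_{j-1}+\|h^{j-1}\|^2)\,e^{-\Sigma_j/2}.$$
Because $\Sigma_{j-1}-\Sigma_j=\Gamma_{j-1}\le1$, we have $\Gamma_{j-1}e^{-\Sigma_j/2}\le e^{1/2}\int_{\Sigma_j}^{\Sigma_{j-1}}e^{-s/2}ds$. Sum over $j$. ∎

Let $\Theta(s)$ be either $\Gamma(1-\Gamma(s))$ or $1-\Gamma(s)$. Both choices equal $1$ for $|s|\le\frac18$ and $0$ for $|s|\ge\frac14$. For $\delta>0$, define
$$
\ell(x)=\eta\sum_{j=1}^P\Big[\tfrac12\|x^j\|^2-s_j+\delta\,\phi(s_j/\delta)\,\Theta(s_{j-1})\Big]. \tag{14}
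$$

**Lemma 8.** There is an absolute $\delta_0\in(0,\frac18)$ such that, for $\delta\le\delta_0$, we have $\ell(0)-\inf\ell\le4$ and $\|\nabla\ell(0)\|=\eta$. Moreover, $\|\nabla\ell(x)\|>\eta/20$ whenever $|s_P|<\frac14$.

*Proof.* Each bracket in (14) vanishes at $x=0$ and is at least $-2$, and $\eta P\le2$. Direct differentiation gives $\nabla\ell(0)=(-\eta a^1,0,\dots,0)$.

For the last claim, let $j\ge1$ be the first index with $|s_j|<\frac14$. Then $\Theta(s_{j-1})=0$, so
$$\eta^{-1}\nabla_{x^j}\ell=x^j-\nabla s_j+\delta\,\phi(s_{j+1}/\delta)\,\Theta'(s_j)\nabla s_j ,$$
where the last term is absent if $j=P$. Here $\nabla s_j=(a^j-s_j\pi(x^j))/\nu$ with $\nu=\sqrt{1+\|x^j\|^2}$, and $\|\nabla s_j\|\le1$. For small $\delta_0$, the last term has norm at most $\frac1{20}$.

Suppose $\|\nabla\ell(x)\|\le\eta/20$. Then $\|x^j-\nabla s_j\|\le\frac1{10}$, which forces $\nu\le\frac32$. But then
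$$\langle a^j,\nabla s_j-x^j\rangle=\frac{1-s_j^2}\nu-\nu s_j\ge\frac58-\frac38>\frac1{10},$$
a contradiction. ∎

*Step 2) Two instances.* Choose $\epsilon_0$ small enough that $\eta\le\delta_0$.

**Instance I.** Let $y=(y^1,\dots,y^P)$ with $y^j\in\mathbb R^D$, and let $\zeta$ be a uniform block index. Define
$$
\begin{aligned}
f_i(x,y)&=\eta\sum_j\Big[\tfrac12\|x^j\|^2-s_j+\eta\,\phi(s_j/\eta)\,\Gamma\big(\|y^j/\eta-\theta_i^j\|\big)\Big],\\
g_i(x,y;\zeta)&=\tfrac12\|y\|^2-\eta\sum_j\big\langle y^j,\ \Gamma_{j-1}\theta_i^j+\rho_j(\theta_i^j[\zeta]-\theta_i^j)\big\rangle .
\end{aligned}
$$
The $j$th component of $y_i^*(x)$ is $\eta\Gamma_{j-1}\theta_i^j$. So every $l_i$ equals (14), with $\delta=\eta$ and $\Theta(s)=\Gamma(1-\Gamma(s))$.

The function $f_i$ is separable over the pairs $(x^j,y^j)$. Its coupling terms have size $O(\eta^2)$, and each of the first two derivatives costs a factor at most $C/\eta$. Hence $\|\nabla^2f_i\|\le C$ and $\|\nabla_yf_i\|\le C\eta\sqrt P\le C$.

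Next, $g_i=\frac12\|y\|^2-\langle y,Y(x;\zeta)\rangle$ for a smooth map $Y$. By Lemma 7 and the bounds on $\Gamma_j'$ and $\Gamma_j''$, the noise $Y-\mathbb EY$ and the first two derivatives of $Y$ are bounded by $C$. Also $\|y_i^*(0)\|=\eta$. Together with Lemma 8, this verifies Assumptions 1–3 with $\mu=1$ and an absolute constant $L$.

**Instance II.** Take (14) with $\delta=\delta_0$ and $\Theta=1-\Gamma$. For a uniform block index $\xi$, define
$$f_i(x,y;\xi)=\ell(x)-\eta\sum_j\rho_j\big\langle a^j[\xi]-a^j,\ \pi(x^j)\big\rangle,\qquad g_i(x,y)=\tfrac12\|y\|^2 .$$
Then $l_i=\ell$, whose Hessian is block tridiagonal and bounded by $C$. By Lemma 7, the noise term has gradient and Hessian bounded by $C$. Since $f_i$ does not depend on $y$, Assumptions 1–4 hold.

*Step 3) What one call reveals.* Call a query $(x,y)$ of agent $i$ *$j$-blind* if, for every $k\ge j$,

- $|s_k|<\delta$, and
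- in Instance I, also $\|y^k/\eta-\theta_i^k\|>\frac14$.

These are open conditions. Near a $j$-blind query we have $\Gamma_k=0$ for $k\ge j$. Hence $\rho_j=\Gamma_{j-1}$ and $\rho_k=0$ for $k>j$. All terms with index $k<j$ involve only the hidden vectors of stages below $j$. The other terms simplify as follows.

- In Instance I, each term $k\ge j$ of $f_i$ equals $\frac\eta2\|x^k\|^2$. In the sum defining $g_i$, the terms $k>j$ vanish, and term $j$ equals $\Gamma_{j-1}\langle y^j,\theta_i^j[\zeta]\rangle$.
- In Instance II, each term $k>j$ of $f_i$ equals $\frac\eta2\|x^k\|^2$. Term $j$ equals $\frac\eta2\|x^j\|^2-\eta\Gamma_{j-1}\langle a^j[\xi],\pi(x^j)\rangle$.

So a $j$-blind call can be answered from the earlier stages and one further block. In Instance I, this block belongs to the calling agent's own key $\theta_i^j$. In Instance II, it belongs to the common direction $a^j$.

*Step 4) Proof of parts 1 and 2.* Put $N_0=\lfloor Q/4\rfloor$ for Instance I and $N_0=\lfloor\delta_0^2Q/(4m)\rfloor$ for Instance II. For small $\epsilon_0$ we have $N_0\ge1$, using $m\le\epsilon^{-1/2}$ in the second case. Suppose $N\le PN_0$, and divide time into $P$ phases of $N_0$ slots.

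Consider a simulated run in which every call in phase $j$ is answered by the simplified formulas of Step 3, whether or not it is $j$-blind. By the end of phase $j$, for each $k\ge j$, the simulation has read

- in Instance I, nothing of $a^k$ and at most a quarter of each $\theta_i^k$;
- in Instance II, at most a fraction $\delta_0^2/4$ of $a^k$.

At any time, condition on the algorithm's randomness, the samples, and everything read so far. The unread signs remain independent and uniform. Let $h$ be determined by this information, with $\|h\|\le1$, and let $\theta$ be a hidden vector of which a fraction $\varphi$ has been read. The read coordinates contribute at most $\sqrt\varphi$ to $|\langle h,\theta\rangle|$. The unread coordinates contribute a centered variable of variance at most $1/D$.

Taking $h=\pi(x^k)$ and applying Chebyshev's inequality, a query in phase $j\le k$ has $|s_k|\ge\delta$ with probability at most $4/(\delta^2D)$. The same bound holds for $|s_P|$ at the output $\bar x$. In Instance I, the event $\|y^k/\eta-\theta_i^k\|\le\frac14$ implies $\langle\operatorname{dir}(y^k),\theta_i^k\rangle\ge\frac34$, which has probability at most $16/D$.

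There are at most $2P(mPN_0+1)$ such events, a number independent of $D$. For large $D$, with probability at least $\frac12$ none of them occurs. In that case every query in phase $j$ is $j$-blind, so the real and simulated runs coincide by induction over the slots. The output then has $|s_P|<\delta$, and Lemma 8 gives
$$\mathbb E\|\nabla l(\bar x)\|^2\ge\frac{\eta^2}{800}>\epsilon .$$
This expectation includes the hidden vectors, so the inequality holds for some fixed choice of them. A successful algorithm therefore has $N>PN_0$. This is $\Omega(\epsilon^{-3/2})$ for Instance I and $\Omega(\epsilon^{-3/2}/m)$ for Instance II.

*Step 5) Proof of part 3.* Take $f_i=0$ and $g_i(x,y;\zeta)=\frac12(y-\zeta)^2$, where $y$ is scalar and $\zeta\sim\mathcal N(\theta_i,1)$. Let the $\theta_i$ be independent and uniform on $\{\pm\frac1{2\sqrt{N+1}}\}$. Assumptions 1–4 hold, and $y_i^*=\theta_i$.

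Only the at most $N$ samples of agent $i$ carry information about $\theta_i$. Their two possible laws have Kullback–Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$ by Pinsker's inequality. So any estimate has the wrong sign with probability at least $\frac14$. It follows that
$$\sum_i\mathbb E(y_i-\theta_i)^2\ge\frac m{16(N+1)} .$$
Thus $\epsilon$-stationarity requires $N=\Omega(m/\epsilon)$. This proves Theorem 2. ∎

## VI. Conclusion

We determined how the synchronous sample complexity of Problem (1) depends on the accuracy and on the number of agents. Under the assumptions of [1], the order $\epsilon^{-3/2}$ cannot be improved by adding agents, even when all of them have the same objective $l_i$. One more derivative in $y$ permits a linear speedup. ORBIT attains both optimal rates with $O((\epsilon^{-1}+\log m)/\sqrt{1-\lambda})$ communication rounds.

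The results are theoretical, and we have not optimized the dependence on $L$ and $\mu$. Parts 1 and 2 of Theorem 2 use high-dimensional instances. The lower bounds count time slots, so they do not determine the total number of calls when most agents stay idle. That question, and the rates for smoothness between the two settings considered here, are left open.
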